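# Minimax Costs, Iterated Projections and the Monge-Kantorovich Duality Theorem

Claude

*Autonomous unpublished manuscript*

Ramachandran and Rüschendorf showed that, for bounded measurable costs, strong duality, the projection property and perfectness are the same condition on a probability space. We study bounded costs that are themselves defined by optimization. For a space that is not purely atomic, we prove that strong duality for the minimax costs $\sup_u\inf_v c(x,y,u,v)$ is equivalent to a two-step projection property. Both hold exactly when the space is perfect and all $\boldsymbol\Sigma^1_2$ sets are Lebesgue measurable. With three or more alternating optimizations, duality on the unit square is equiconsistent with an inaccessible cardinal. In Solovay's model of ZF + DC, duality holds for every bounded cost on a product of two separable metric probability spaces. Relative to an inaccessible cardinal, it can nevertheless fail in a model of ZF + DC in which every set of reals is measurable.

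*AMS Subject Classification:* 60A10, 28A35, 49Q22, 03E15, 03E35
*Key words:* Duality theorem, perfect measure, projection property, minimax cost, Solovay model

## 1 Introduction

The two general forms of the Monge-Kantorovich duality theorem are due to Kellerer (1984), who admits Souslin costs when the marginals are tight, and to Ramachandran and Rüschendorf (1995), who admit measurable costs when one marginal is perfect. Rigo (2020) removes perfectness for special costs. Ramachandran and Rüschendorf (2000) explained the role of perfectness by a *projection property*: after a null set is deleted from the first space, the projection of a measurable set onto the second becomes measurable. They proved that this is equivalent to strong duality, that is, to duality together with stability of the value under refinement of the second σ-algebra.

Their theorem concerns a single projection. Costs arising in robust optimization and in games are built from alternating suprema and infima, and so involve several (see Carassus and Ferhoune (2025) for the resulting class of functions). Two questions arise. Can projections be iterated if a null set may be deleted at each step? And is measurability of projections still all that duality needs?

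We answer the first question for any number $n$ of steps. For a space that is not purely atomic, the $n$-step projection property holds exactly when the space is perfect and all $\boldsymbol\Sigma^1_n$ sets are Lebesgue measurable. Thus deleting null sets gains nothing.

The second question has a positive answer for bounded minimax costs (Theorem 3). For arbitrary bounded costs, in set theory with dependent choice, the answer is negative relative to an inaccessible cardinal. On separable metric spaces duality holds for all of them in Solovay's model, but it fails in another model in which all sets of reals are measurable (Theorem 5). For $n\ge3$ we determine the consistency strength of duality (Theorem 4). We do not decide whether it follows in ZFC from the $n$-step projection property.

The closest earlier work concerns the question of Arveson (1974) whether a set that is null for all couplings must be marginally null. Kellerer (1984) and Haydon and Shulman (1996) give a positive answer for Souslin sets. To our knowledge, the latter paper is also the source of the facts that the answer can be negative for other sets and that additional axioms affect the co-Souslin case. We claim no novelty for these facts. What is new in the co-Souslin case is the exact condition.

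We borrow four ideas.

- Lemma 1 rests on the Fourier argument of Falconer (1980) for the theorem of Marstrand (1979) on planes in $\mathbb R^3$.
- Dual constraints that hold almost surely for every coupling are studied by Beiglböck, Léonard and Schachermayer (2010).
- Our covering game is a form of the games for pavement submeasures in Farah and Zapletal (2006) and Zapletal (2008). Our statements under determinacy can also be approached through their results. The main point here is to use the game when no determinacy hypothesis is available.
- Proposition 7 follows the balanced forcing method of Larson and Zapletal (2020), who use a forcing of this kind to reprove a theorem of Shelah (1985).

## 2 Notation and Preliminaries

We work in ZFC unless stated otherwise. Let $J=[0,1]$, with Borel σ-algebra $\mathcal B$ and Lebesgue measure $\lambda$. Inner and outer measure are written $\lambda_*$ and $\lambda^*$. Every atomless standard Borel probability space is isomorphic to $(J,\mathcal B,\lambda)$, and every Borel probability on a Polish space is a Borel image of $\lambda$. A probability space is *perfect* if the range of each measurable real function contains a Borel set that carries its distribution.

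Let $(X_i,\mathcal A_i,P_i)$, $i=1,2$, be probability spaces. Let $\mathcal M(P_1,P_2)$ be the set of probabilities on $\mathcal A_1\otimes\mathcal A_2$ with these marginals. For a bounded function $h$ on $X_1\times X_2$ put
$$S(h)=\sup\Big\{\int^* h\,d\mu:\ \mu\in\mathcal M(P_1,P_2)\Big\},$$
$$I(h)=I_{\mathcal A_1\otimes\mathcal A_2}(h)=\inf\Big\{\int f\,dP_1+\int g\,dP_2:\ h\le f\oplus g\Big\}.$$
Here $\int^*$ is the upper integral, $f$ and $g$ are real-valued, measurable and integrable, and $(f\oplus g)(x,y)=f(x)+g(y)$. Always $S(h)\le I(h)$. Duality, and stability with respect to a sub σ-algebra $\mathcal C_2\subset\mathcal A_2$, are the statements
$$S(h)=I(h),\tag{D}$$
$$I_{\mathcal A_1\otimes\mathcal A_2}(h)=I_{\mathcal A_1\otimes\mathcal C_2}(h).\tag{SD}$$
A set $E\subset X_1\times X_2$ is *polar* if $\mu^*(E)=0$ for all $\mu\in\mathcal M(P_1,P_2)$. It is *marginally null* if it misses some $A_1\times A_2$ with $P_1(A_1)=P_2(A_2)=1$. On $J^2$ both marginals are $\lambda$ unless others are named.

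**Theorem 1** (Kellerer (1984)) *For any two Borel probabilities on $J$, (D) holds for all bounded Borel functions, and every analytic polar set is marginally null.*

**Theorem 2** *(a)* (Ramachandran and Rüschendorf (2000), Theorem 2 and Comment 1) *$P_1$ is perfect if it has the projection property, which is the case $n=1$ of Definition 3 below. It is also perfect if (SD) holds for all second spaces, all $\mathcal C_2$ and all bounded $\mathcal A_1\otimes\mathcal C_2$-measurable $h$.*

*(b)* (Marczewski and Ryll-Nardzewski (1953)) *If $P_1$ is perfect, every nonnegative finitely additive function on the measurable rectangles with marginals $P_1,P_2$ extends to a member of $\mathcal M(P_1,P_2)$.*

The $\boldsymbol\Sigma^1_n$ sets are those of the form $\{y:\exists w_1\forall w_2\cdots\,(y,w_1,\dots,w_n)\in B\}$, with $B$ Borel and $w_i\in J$. Their complements are the $\boldsymbol\Pi^1_n$ sets. Both classes are closed under countable unions, countable intersections and Borel preimages. We consider two statements.

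> $(M_n)$ Every $\boldsymbol\Sigma^1_n$ subset of $J$ is Lebesgue measurable.
>
> $(A_n)$ Every polar $\boldsymbol\Sigma^1_n$ subset of $J^2$ is marginally null.

Both are true for $n=1$. By closure under Borel preimages, $(M_n)$ implies that all $\boldsymbol\Sigma^1_n$ sets are universally measurable.

A point is *random* over an inner model if it lies in no Borel null set coded in that model. We use the following results; for F1 to F3 see Kechris (1995) and Jech (2003).

**F1** (Shoenfield). $\Sigma^1_2$ statements are absolute for inner models containing their parameters. A set that is $\Sigma^1_2$ in a real $a$ is the projection of the set of branches of a tree in $L[a]$ whose auxiliary coordinate ranges over $\omega_1$.

**F2** (Solovay). $(M_2)$ implies that, for each real $a$, almost every point is random over $L[a]$.

**F3** (Martin). Borel games on an arbitrary set of moves are determined.

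**F4** (Shelah (1984)). $(M_3)$ implies that $\omega_1$ is inaccessible in $L$.

## 3 Iterated Projections, Stability and Duality

**Definition 1** *A cost of order $n$ is a function*
$$h(x,y)=\sup_{u_1\in J}\ \inf_{u_2\in J}\ \sup_{u_3\in J}\cdots\ c(x,y,u_1,\dots,u_n),$$
*where $c$ is bounded and $\mathcal A_1\otimes\mathcal A_2\otimes\mathcal B^{\otimes n}$-measurable. Costs of order 2 are called minimax costs.*

**Definition 2** *$(X_1,\mathcal A_1,P_1)$ is stable of order $n$ if (SD) holds for every second space, every $\mathcal C_2\subset\mathcal A_2$ and every cost of order $n$ relative to $\mathcal A_1\otimes\mathcal C_2$. It is a strong duality space of order $n$ if, in addition, (D) holds for every second space and every cost of order $n$.*

**Definition 3** *$(X_1,\mathcal A_1,P_1)$ has the projection property of order $n$ if, for every second space and every $C\in\mathcal A_1^{\otimes n}\otimes\mathcal A_2$, there is $A\in\mathcal A_1$ with $P_1(A)=1$ such that*
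$$\{y\in X_2:\ \exists x_1\in A\ \forall x_2\in A\cdots\ (x_1,\dots,x_n,y)\in C\}\tag{1}$$
*is measurable for the completion of $P_2$.*

Adding dummy variables shows that each property of order $n$ implies the same property of every lower order. By Theorem 2(a), each implies perfectness.

A product measurable function involves only countably many sets from each factor. Coding these by Marczewski functions $\varphi_i:X_i\to J$, we can write a cost of order $n$ as
$$h(x,y)=\tilde h(\varphi_1(x),\varphi_2(y)),\tag{2}$$
where $\tilde h$ is a cost of order $n$ on $J^2$. Any prescribed measurable real function on $X_1$ can be made to factor through $\varphi_1$ as well. The sets $\{\tilde h>q\}$ are $\boldsymbol\Sigma^1_n$. This follows by induction, since $\sup_u k>q$ means $\exists u\,(k>q)$, while $\inf_u k>q$ means $\exists m\,\forall u\,(k>q+1/m)$.

**Proposition 1** *Under $(M_n)$, every perfect space has the projection property of order $n$ and is stable of order $n$.*

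*Proof:* Write $C$ as the preimage of a Borel set under $\varphi_1\times\dots\times\varphi_1\times\varphi_2$. Choose a Borel set $B\subset\varphi_1(X_1)$ such that $A=\varphi_1^{-1}(B)$ has probability one. Since $\varphi_1(A)=B$, the set (1) is the preimage under $\varphi_2$ of a $\boldsymbol\Sigma^1_n$ set. It is therefore measurable for the completion.

For stability, let $h\le f\oplus g$ with $g$ measurable for $\mathcal A_2$. Then $f$ is bounded below. Use (2) with $\varphi_2$ measurable for $\mathcal C_2$ and $f=\tilde f\circ\varphi_1$, where $\tilde f$ is Borel. With $B$ and $A$ chosen as before, put
$$\tilde g(t)=\sup_{s\in B}\big(\tilde h(s,t)-\tilde f(s)\big).$$
This function is bounded, the sets $\{\tilde g>q\}$ are $\boldsymbol\Sigma^1_n$, and $\tilde g\circ\varphi_2\le g$. Take a bounded Borel $g'\ge\tilde g$ that equals $\tilde g$ almost everywhere for $P_2\varphi_2^{-1}$. Let $f'$ be $f$ on $A$ and a large constant elsewhere. Then $(f',g'\circ\varphi_2)$ is feasible for $\mathcal A_1\otimes\mathcal C_2$, and its value is at most that of $(f,g)$. The other inequality in (SD) is trivial. □

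The converse needs a way of coding a real parameter that survives the deletion of null sets.

**Lemma 1** *There is a Borel map $d:J^2\to J$ such that, for every Borel set $A$ with $\lambda(A)>0$, we have $d(A\times\{y\})=J$ for almost every $y$.*

*Proof:* Replace the first factor by $\mathbb R^3$ with Gaussian measure, and the second by the unit sphere with its uniform probability $\sigma$. Let $K\subset A$ be compact and of positive volume. Let $m_\theta$ be the image of Lebesgue measure on $K$ under $x\mapsto x\cdot\theta$. Then $\widehat{m_\theta}(r)=\widehat{1_K}(r\theta)$, and polar coordinates give
$$\iint|\widehat{m_\theta}(r)|\,dr\,d\sigma(\theta)=\frac1{2\pi}\int_{\mathbb R^3}\frac{|\widehat{1_K}(\xi)|}{|\xi|^2}\,d\xi .$$
The right side is finite. Indeed $\widehat{1_K}$ is bounded near the origin, and on $|\xi|>1$ both $\widehat{1_K}$ and $|\xi|^{-2}$ are square integrable.

So for almost every $\theta$ the nonzero measure $m_\theta$ has a continuous density. Its support then contains an interval, and so does the compact set $\{x\cdot\theta:x\in K\}$.

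Choose pairwise disjoint Cantor sets, one in each rational interval, and map each onto $J$ by a Borel function. This yields a Borel $\psi:\mathbb R\to J$ that maps every interval onto $J$. Put $d(x,\theta)=\psi(x\cdot\theta)$. □

Let $P_1$ be perfect, with atomless part $X_0$ of probability $p>0$. Fix a measurable $\varphi:X_1\to J$ that is uniformly distributed conditionally on $X_0$. Take $(J,\mathcal B,\lambda)$ as the second space. For $R\subset J^2$ define
$$e(x,y)=d(\varphi(x),y),\qquad h_R(x,y)=1_R(y,e(x,y)),\qquad D_R=\{y:\exists w\ (y,w)\in R\}.$$
Call $R$ *thin* if it is null for every Borel probability on $J^2$ with first marginal $\lambda$.

**Proposition 2** *In this setting:*

*(a) If $P_1(A\cap X_0)>0$, then $e(A\times\{y\})=J$ for almost every $y$.*

*(b) $\min(p,\lambda^*(D_R))\le I(h_R)\le\lambda^*(D_R)$.*

*(c) If $R$ is thin, then $S(h_R)=0$.*

*Proof:* (a) Apply perfectness to the function equal to $\varphi$ on $A\cap X_0$ and to 2 elsewhere. It shows that $\varphi(A\cap X_0)$ contains a Borel set of positive Lebesgue measure. Now use Lemma 1.

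(b) The upper bound holds because $h_R(x,y)\le1_{D_R}(y)$. Let $h_R\le f\oplus g$. After shifting a constant from one function to the other, we have $f,g\ge0$. Let $b$ be the essential infimum of $f$ on $X_0$. Applying (a) to the sets $\{f<b+1/m\}$ gives $g\ge1-b$ on $D_R$ outside a null set. Hence
$$\int f\,dP_1+\int g\,d\lambda\ \ge\ bp+(1-b)^+\lambda^*(D_R)\ \ge\ \min(p,\lambda^*(D_R)).$$

(c) The image of any $\mu\in\mathcal M(P_1,\lambda)$ under $(x,y)\mapsto(y,e(x,y))$ has first marginal $\lambda$. □

**Proposition 3** *Suppose that $(M_n)$ fails, and let $P_1$ be perfect and not purely atomic. Then the projection property of order $n$ fails. Moreover, (D) and (SD) fail for a cost of order $n$ on $X_1\times J$. For $n=2$ this cost has the form $\inf_v c(x,y,v)$.*

*Proof:* We may take $n$ to be least such that $(M_n)$ fails, so $n\ge2$. Removing a Borel kernel from a nonmeasurable $\boldsymbol\Sigma^1_n$ set gives
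$$D=\{y:\exists w_1\forall w_2\cdots(y,w_1,\dots,w_n)\in B\},\qquad \lambda_*(D)=0<\lambda^*(D),$$
with $B$ Borel. Let
$$C=\{(x_1,\dots,x_n,y):(y,e(x_1,y),\dots,e(x_n,y))\in B\}.$$
Whenever $P_1(A)=1$, Proposition 2(a) shows that (1) differs from $D$ by a null set. So (1) is never measurable.

Next write $D=D_R$ with $R\in\boldsymbol\Pi^1_{n-1}$. Then $h_R$ is a cost of order $n$ whose first supremum is vacuous. By minimality of $n$, the set $R$ is universally measurable. Every compact subset of $R$ projects to a compact subset of $D$, which is null. Hence $R$ is thin, and $S(h_R)=0<I(h_R)$.

Finally, since $\lambda_*(D)=0$, we can extend $\lambda$ to $\sigma(\mathcal B,D)$ so that $D$ becomes null. For this refinement the pair $(0,1_D)$ is feasible and has value zero. So (SD) fails. □

We turn to sufficient conditions for duality. The first step is a reduction to Arveson's question.

**Proposition 4** *Let $\mathcal K$ be a class of universally measurable subsets of $J^2$ that contains the Borel sets and is closed under countable unions, finite intersections and Borel preimages. Suppose that every polar member of $\mathcal K$ is marginally null. If $P_1$ is perfect, then (D) holds for every $h$ of the form (2) with $\tilde h$ bounded and all sets $\{\tilde h>q\}$ in $\mathcal K$.*

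*Proof:* Put $Q_i=P_i\varphi_i^{-1}$, and compute $S(\tilde h)$ and $I(\tilde h)$ for these marginals. Fix $\varepsilon>0$.

$1^0$. For $\pi\in\mathcal M(Q_1,Q_2)$, let $K_\pi\subset L^1(Q_1)\times L^1(Q_2)$ consist of the pairs with
$$\int f\,dQ_1+\int g\,dQ_2\le S(\tilde h)+\varepsilon,\qquad \tilde h\le f\oplus g\quad\pi\text{-a.e.}$$
This set is closed. It is nonempty, by Theorem 1 applied to a bounded Borel minorant of $\tilde h$ that equals $\tilde h$ $\pi$-almost everywhere.

By separability, $\bigcap_\pi K_\pi=\bigcap_{m\ge1}K_{\pi_m}$ for some sequence $(\pi_m)$. This intersection contains $K_{\bar\pi}$ for $\bar\pi=\sum2^{-m}\pi_m$, so it contains a pair $(f,g)$. Taking $\pi=Q_1\otimes Q_2$ shows that $f$ and $g$ have Borel versions that are bounded below. For these versions,
$$E=\{\tilde h>f\oplus g\}=\bigcup_{q\in\mathbb Q}\{\tilde h>q\}\cap\{f\oplus g<q\}$$
belongs to $\mathcal K$ and is polar for $(Q_1,Q_2)$.

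$2^0$. Let $T_i:J\to J$ be Borel with $\lambda T_i^{-1}=Q_i$. The set $(T_1\times T_2)^{-1}(E)$ belongs to $\mathcal K$ and is polar for $(\lambda,\lambda)$. So it misses $B\times B$ for a Borel set $B$ of measure one.

The analytic set $T_i(B)$ contains a Borel set $B_i$ with $Q_i(B_i)=1$, and $E$ misses $B_1\times B_2$. Replace $f$ off $B_1$ and $g$ off $B_2$ by a large constant. The new pair is feasible everywhere. Since $\varepsilon$ was arbitrary, $I(\tilde h)=S(\tilde h)$.

$3^0$. Given $\pi\in\mathcal M(Q_1,Q_2)$, define
$$\mu(A_1\times A_2)=\int P_1(A_1\mid\varphi_1=s)\,P_2(A_2\mid\varphi_2=t)\,d\pi(s,t).$$
By Theorem 2(b) this extends to a member of $\mathcal M(P_1,P_2)$. Its image under $\varphi_1\times\varphi_2$ is $\pi$. Therefore $S(h)\ge S(\tilde h)=I(\tilde h)\ge I(h)$. □

**Corollary 1** *Under $(A_n)$, every perfect space is a strong duality space of order $n$.*

*Proof:* If $(M_n)$ failed, the cost $h_R$ in Proposition 3, for $P_1=\lambda$, would be the indicator of a polar $\boldsymbol\Sigma^1_n$ set that is not marginally null. So $(M_n)$ holds, and Propositions 1 and 4 apply. □

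To study polar sets we replace $(J,\lambda)$ by $\Omega=\{0,1\}^{\mathbb N}$ with the coin-tossing measure, again written $\lambda$. We shall use the following fact.

> (C) For every null set $N$ and every $k$ there are clopen sets $U_j$, $j\ge0$, with $\lambda(U_j)\le2^{-k-j}$ and $N\subset\bigcup_jU_j$.

To see this, cover $N$ by cylinders of total measure at most $2^{-k}$. Group them into consecutive finite blocks so long that the remaining tails are as small as required.

Let $\Lambda$ be a set of *letters* and let $*$ be a further symbol, a *pass*. A *scheme* $\tau$ assigns to each $k\in\mathbb N$ and each finite word $t$ over $\Lambda\cup\{*\}$ a clopen set $\tau(k,t)$ of measure at most $2^{-k-|t|}$. Put
$$V(k,t)=\bigcup_{j\ge0}\tau(k,t*^j),\qquad\text{so that}\qquad\lambda(V(k,t))\le2^{1-k-|t|}.$$
The *exceptional sets* of $\tau$ are
$$\limsup_kV(k,\emptyset)\qquad\text{and}\qquad\limsup_jV(k,t*^j\ell)\quad\text{for all }k,\ t\text{ and }\ell\in\Lambda.$$
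Each is null by the Borel-Cantelli lemma. If $\tau$ belongs to an inner model, each of them is coded in that model.

**Lemma 2** *Suppose that $x,y\in\Omega$ lie in no exceptional set of $\tau$. For every sequence of letters $(\ell_m)$ there are $k$ and an infinite word $a=*^{j_0}\ell_0*^{j_1}\ell_1\cdots$ such that $x,y\notin\tau(k,a|j)$ for all $j$.*

*Proof:* Choose $k$ with $x,y\notin V(k,\emptyset)$, and put $t_0=\emptyset$. Suppose $x,y\notin V(k,t_m)$. For all large $j$, both points lie outside $V(k,t_m*^j\ell_m)$. Choose such a $j_m$ and put $t_{m+1}=t_m*^{j_m}\ell_m$. Every initial segment of the resulting word has the form $t_m*^i$, and $\tau(k,t_m*^i)\subset V(k,t_m)$. □

Note that no relation between $x$ and $y$ is assumed, and that $(\ell_m)$ need not belong to a given model containing $\tau$.

Let $K$ be a nonempty set and $F\subset\Omega\times\Omega\times K^{\mathbb N}$. Let $E$ be the projection of $F$ to $\Omega^2$, and put $\Lambda=\{0,1\}^2\times K$. In the game $G(F)$, the player Point first chooses $k\in\mathbb N$. In round $j\ge0$, the player Cover plays a clopen set $U_j$ with $\lambda(U_j)\le2^{-k-j}$, and Point then plays a letter or passes. Point wins if he plays infinitely many letters and these spell a triple $(x,y,z)\in F$ with $x,y\notin\bigcup_jU_j$. A strategy for Cover is precisely a scheme.

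**Lemma 3** *(a) If $E$ is polar, Point has no winning strategy.*

*(b) If $\tau$ is a winning strategy for Cover, every pair in $E$ has a coordinate in an exceptional set of $\tau$.*

*Proof:* (a) A winning strategy for Point fixes $k$. It then maps the legal sequences $(U_j)$ continuously to pairs $(x,y)\in E$. These sequences form a product of countable discrete spaces, so the range is an analytic polar set. By Theorem 1 there is a null set $N$ containing a coordinate of each pair in the range. A sequence given by (C) for $N$ and $k$ defeats the strategy.

(b) Suppose $(x,y,z)\in F$ and neither $x$ nor $y$ lies in an exceptional set. Apply Lemma 2 to the letters spelling $(x,y,z)$. This gives a play against $\tau$ that Point wins. □

**Proposition 5** *Let $E\subset\Omega^2$ be polar and $\Sigma^1_2$ in a real $a$. Then no pair in $E$ has both coordinates random over $L[a]$. Consequently $(M_2)$ implies $(A_2)$.*

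*Proof:* By F1, $E$ is the projection of the set $F$ of branches of a tree $T\in L[a]$ on $\{0,1\}^2\times\omega_1$.

Call a position of $G(F)$ *alive* if the letters played spell a node $(s,s',\zeta)$ of $T$, and neither of the cylinders $[s],[s']$ is contained in the union of the sets played so far. Point wins a play exactly when all its positions are alive and it contains infinitely many letters. This is a $G_\delta$ condition. By F3, applied in $L[a]$, one player has a winning strategy there.

That strategy also wins in the full universe, because well-foundedness is absolute. Indeed:

- A strategy of Point wins if and only if all positions consistent with it are alive and, for each $m$, the tree of consistent positions with fewer than $m$ letters is well-founded.
- A strategy of Cover wins if and only if there is no infinite chain of alive positions that are consistent with it and end in a letter.

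By Lemma 3(a), the winner is Cover. The exceptional sets of the winning strategy are null sets coded in $L[a]$, so Lemma 3(b) gives the first assertion. Under $(M_2)$ the points that are not random over $L[a]$ form a null set, by F2. Hence $E$ is marginally null. □

These propositions together give the main characterization.

**Theorem 3 (Equivalence Theorem)** *Let $(X_1,\mathcal A_1,P_1)$ be a probability space that is not purely atomic, and let $n\ge1$. The following are equivalent:*

*(a) the space has the projection property of order $n$;*

*(b) the space is stable of order $n$;*

*(c) the space is perfect and all $\boldsymbol\Sigma^1_n$ sets are Lebesgue measurable.*

*For $n=2$ they are also equivalent to each of:*

*(d) the space is a strong duality space of order 2;*

*(e) the space is perfect and (D) holds, with second space $(J,\mathcal B,\lambda)$, for all costs $\inf_vc(x,y,v)$ with $c$ bounded and measurable.*

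*Proof:* Proposition 1 shows that (c) implies (a) and (b). The converses follow from Theorem 2(a) and Proposition 3. For $n=2$, (c) implies (d) by Proposition 5 and Corollary 1. Next, (d) implies (e) by Theorem 2(a), and (e) implies (c) by Proposition 3. □

## 4 Costs of Higher Order and Arbitrary Costs

Let $\kappa$ be inaccessible in a ground model, and let $W$ be the extension by the Lévy collapse $\mathrm{Col}(\omega,<\kappa)$. Call $M\subset W$ *small* if it is a generic extension of the ground model by a forcing of size less than $\kappa$. We use the following facts from Solovay (1970); see also Jech (2003), Chapter 26.

**S1.** Every real of $W$ lies in a small model. If $M$ is small and $\alpha<\kappa$, the power set of $\alpha$ in $M$ is countable in $W$. Every real lies in a $\mathrm{Col}(\omega,\alpha)$-extension of $M$ inside $W$, for some $\alpha<\kappa$.

**S2.** For each formula $\phi$ there is a formula $\phi^+$, with parameter $\kappa$, such that $W\models\phi(b)$ if and only if $M\models\phi^+(b)$, for every small $M$ and every $b\in M$.

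**S3.** In $W$, every set of reals definable from a real and ordinals is Lebesgue measurable.

By *Solovay's model* we mean $L(\mathbb R)$ as computed in $W$. It satisfies ZF + DC.

**Proposition 6** *In $W$, every polar set $E\subset\Omega^2$ definable from a real and ordinals is marginally null.*

*Proof:* Let $\phi$ define $E$, with parameters in a small model $M$. Almost every point is random over $M$, by S1. So it suffices to refute the existence of a pair $(x,y)\in E$ with both coordinates random over $M$.

$1^0$. Such a pair lies in a $\mathrm{Col}(\omega,\alpha)$-extension $M[H]$. Choose names $\dot x,\dot y$ for it and a condition $p\in H$ that forces $\phi^+(\dot x,\dot y)$. Put
$$A=\{(\dot x[H'],\dot y[H']):\ H'\in W\text{ is }M\text{-generic and }p\in H'\}.$$
Then $(x,y)\in A$, and $A\subset E$ by S2.

Let $\beta=(2^\alpha)^M$, and let $g\in W$ be $\mathrm{Col}(\omega,\beta)$-generic over $M$. In $M[g]$ we have enumerations of $\mathrm{Col}(\omega,\alpha)$ and of its dense subsets from $M$. They present the $M$-generic filters containing $p$ as a Borel set, and $A$ as a Borel image of that set. Thus $A$ is analytic in $W$, with a code in $M[g]$ given by a name that does not depend on $g$.

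$2^0$. By Theorem 1 and (C), the following holds in $W$:

> There are clopen sets $U(k,j)$ with $\lambda(U(k,j))\le2^{-k-j}$ such that, for each $k$, every pair in $A$ has a coordinate in $\bigcup_jU(k,j)$.

This statement is $\Sigma^1_2$ in the code, so it holds in $M[g]$. Every condition belongs to some $M$-generic $g\in W$, so the statement is forced over $M$. Choose in $M$ a family of names $\dot U(k,j)$ for witnesses. For every $M$-generic $g\in W$, their values have the covering property in $W$ too, because that property is $\Pi^1_1$.

$3^0$. Let $\Lambda$ be the set of dense open subsets of $\mathrm{Col}(\omega,\beta)$ in $M$. Working in $M$, choose conditions $q(k,t)$, indexed by $k\in\mathbb N$ and the words $t$ over $\Lambda\cup\{*\}$, such that:

- $q(k,t)$ becomes stronger as $t$ is extended;
- $q(k,t)$ decides $\dot U(k,|t|)$, with value $\tau(k,t)$ say;
- $q(k,t\ell)\in\ell$ for each $\ell\in\Lambda$.

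Then $\tau$ is a scheme in $M$, so $x$ and $y$ avoid its exceptional sets.

In $W$ the set $\Lambda$ is countable. Apply Lemma 2 to an enumeration of it, obtaining $k$ and $a$. The conditions $q(k,a|j)$ generate an $M$-generic filter $g$, and $\dot U(k,j)[g]=\tau(k,a|j)$. None of these sets contains $x$ or $y$. This contradicts $2^0$, because $(x,y)\in A$. □

**Theorem 4** *(a) Let $n\ge2$. If all $\boldsymbol\Pi^1_{n-1}$ games on $\mathbb N$ are determined, then every perfect space is a strong duality space of order $n$.*

*(b) In $W$, every perfect space is a strong duality space of every order.*

*(c) For each $n\ge3$, the theory "ZFC + (D) holds for all costs of order $n$ on $J^2$ with Lebesgue marginals" is equiconsistent with "ZFC + there is an inaccessible cardinal".*

*Proof:* (a) A polar $\boldsymbol\Sigma^1_n$ set is the projection of a $\boldsymbol\Pi^1_{n-1}$ set $F\subset\Omega^3$. The game $G(F)$ has countably many moves and a $\boldsymbol\Pi^1_{n-1}$ payoff. By Lemma 3(a), Cover wins it. A winning strategy has only countably many exceptional sets, so Lemma 3(b) gives $(A_n)$. Apply Corollary 1.

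(b) Combine Proposition 6 and Corollary 1.

(c) One direction is (b). For the other, duality of order $n$ implies $(M_3)$ by Proposition 3, and F4 applies. □

We now show that measurability of all sets does not suffice for duality. For $w,f\in\mathbb N^{\mathbb N}$ write $w\le^*f$ if $w(m)\le f(m)$ for all large $m$. Boundedness of subsets of $\mathbb N^{\mathbb N}$ refers to this order. A function is *unbounded over* a model if it is not $\le^*$ any function of that model.

**Proposition 7** *A generic extension of $W$ has an inner model of ZF + DC in which all sets of reals are Lebesgue measurable and there is an unbounded set $\Gamma\subset\mathbb N^{\mathbb N}$ whose bounded subsets are all countable.*

*Proof:* In $W$, force with pairs $(\gamma,f)$, where $\gamma\subset\mathbb N^{\mathbb N}$ is countable and $f\in\mathbb N^{\mathbb N}$. Put $(\gamma',f')\le(\gamma,f)$ if $\gamma'\supset\gamma$, $f\le^*f'$, and no $w\in\gamma'\setminus\gamma$ satisfies $w\le^*f$. This forcing is σ-closed, so it adds no reals.

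Let $\Gamma$ be the union of the first coordinates in the generic filter. By density, $\Gamma$ is unbounded and its bounded subsets are countable. The model $L(\mathbb R,\Gamma)$ satisfies ZF + DC. Each of its subsets of $\Omega$ has the form $\{x:\phi(x)\}$, where $\phi$ has as parameters $\Gamma$, a real and ordinals. We show that such a set is measurable.

Fix a condition $p=(\gamma,f)$. Let $M$ be a small model containing $f$, an enumeration of $\gamma$ and the real parameter. Let $Q$ consist of those $(\gamma',f')\le p$ for which $f'$ eventually dominates every function of $M$ and each member of $\gamma'\setminus\gamma$ is unbounded over $M$. Then $Q$ is nonempty and closed under strengthening.

*Claim.* If $x$ is random over $M$, then every $q\in Q$ decides $\phi(x)$.

Otherwise there are $q_0,q_1\in Q$ forcing $\phi(x)$ and $\neg\phi(x)$ respectively. Codes for both lie in a $\mathrm{Col}(\omega,\alpha)$-extension of $M[x]$. By S2 and homogeneity of the collapse, every $\mathrm{Col}(\omega,\alpha)$-extension of $M[x]$ inside $W$ contains two such conditions. Take $H_0,H_1\in W$ mutually generic over $M[x]$. We may then assume that $q_i=(\gamma_i,f_i)\in M[x][H_i]$.

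Let $w\in\gamma_0\setminus\gamma$. Every function in the random extension $M[x]$ is dominated by one in $M$, so $w$ is unbounded over $M[x]$.

Suppose that $w\le^*f_1$. Then some $(s_0,s_1)\in H_0\times H_1$ forces $\dot w(m)\le\dot f_1(m)$ for all $m\ge m_0$. Working in $M[x]$, choose for each $m$ an extension of $s_1$ that decides $\dot f_1(m)$, with value $b(m)$. Since $\dot w$ depends only on the first factor, $s_0$ forces $\dot w(m)\le b(m)$ for all $m\ge m_0$. As $b\in M[x]$, this is a contradiction.

The same argument applies with the indices exchanged. Hence $(\gamma_0\cup\gamma_1,\max(f_0,f_1))$ extends both $q_0$ and $q_1$, which is impossible. This proves the Claim.

Now fix $q\in Q$. It forces that $\{x:\phi(x)\}$ agrees with $\{x:q\Vdash\phi(x)\}$ at all points random over $M$, hence almost everywhere. The second set is measurable by S3. Since $p$ was arbitrary, the proof is complete. □

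**Theorem 5** *(a) In Solovay's model, and also under ZF + DC + the axiom of determinacy, (D) holds for every bounded real function on the product of two separable metric spaces with Borel probabilities.*

*(b) If an inaccessible cardinal is consistent with ZFC, then ZF + DC is consistent with the following: all sets of reals are Lebesgue measurable, and some $E\subset J^2$ has $S(1_E)=0$ and $I(1_E)=1$ for Lebesgue marginals.*

*Proof:* Theorem 1, Theorem 2(b), Propositions 2 and 4 and Lemmas 1 to 3 require only dependent choice. For Theorem 1 this also follows from F1, since its conclusions can be written as $\Sigma^1_2$ statements about codes.

(a) All sets of reals are universally measurable, by S3 or by Mycielski and Świerczkowski (1964). In particular every probability space is perfect. All polar subsets of $J^2$ are marginally null. In Solovay's model this is Proposition 6. Under determinacy it follows from Lemma 3 with $F=E\times\Omega$.

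A separable metric space has an injective Borel map into $J$. So every bounded $h$ has the form (2) for some bounded $\tilde h$. Apply Proposition 4 to the class of all subsets of $J^2$.

(b) Work in the model of Proposition 7. Put
$$B_{m,j}=\{y\in\Omega:\ y(i)=0\text{ for }j\le i<j+m\},\qquad Z_w=\limsup_mB_{m,w(m)}.$$
Each $Z_w$ is null. Let $R=\{(y,w):w\in\Gamma,\ y\in Z_w\}$, regarded as a subset of $J^2$ through Borel isomorphisms.

Every Borel probability on $\mathbb N^{\mathbb N}$ is carried by a σ-compact set. Such a set is bounded, so it contains only countably many members of $\Gamma$. Hence $R$ is thin.

Next let $K\subset\Omega$ be compact and of positive measure. We may assume that each of its nonempty relatively open subsets has positive measure. For a cylinder $[s]$ meeting $K$,
$$\lambda(K\cap[s]\cap B_{m,j})\to2^{-m}\lambda(K\cap[s])>0\qquad(j\to\infty).$$
So there is $b(m)$ such that, for $j>b(m)$, the set $B_{m,j}$ meets every nonempty $K\cap[s]$ with $|s|\le m$.

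Choose $w\in\Gamma$ with $w(m)>b(m)$ infinitely often. Each of the sets $\bigcup_{m\ge k}B_{m,w(m)}$ is then dense and open in $K$, so $Z_w$ meets $K$ by Baire's theorem. Thus $\lambda^*(D_R)=1$. Proposition 2 with $P_1=\lambda$ gives $S(h_R)=0$ and $I(h_R)=1$. □

## 5 Consequences and Comments

We return to ZFC.

*D*1. Under Martin's axiom and the negation of the continuum hypothesis, $(M_2)$ holds, so every perfect space is a strong duality space of order 2. By Theorem 4(c), order 3 is the first at which duality has large cardinal strength.

*D*2. If $(M_2)$ fails, as it does in $L$, there is a coanalytic set $E\subset J^2$ with $S(1_E)=0$ and $I(1_E)=1$. Indeed, in Proposition 3 we can arrange $\lambda^*(D)=1$ by passing to a Borel hull of $D$ with its normalized measure.

*D*3. Let $\mathrm{add}(\mathcal N)$ be the least number of Lebesgue null sets whose union is not null. It is also the least size of a uniformly bounded family of Borel functions on $J^2$ whose supremum violates (D). The violating supremum can be taken universally measurable.

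To prove this, let $\nu<\mathrm{add}(\mathcal N)$ be infinite. Unions of $\nu$ Borel sets are universally measurable, and the polar ones are marginally null by Theorem 1. So Proposition 4 gives (D) for suprema of at most $\nu$ functions.

Conversely, take Borel null sets $N_\alpha$, $\alpha<\mathrm{add}(\mathcal N)$, whose union is not null. Grzegorek (1980) showed that there is a universally null set whose cardinality is the least cardinality of a non-null set. This is at least $\mathrm{add}(\mathcal N)$, so we can choose distinct points $w_\alpha$ in such a set. Put $R=\bigcup_\alpha N_\alpha\times\{w_\alpha\}$. For any Borel probability on $J^2$, the set $R$ differs by a null set from a countable subunion. Hence $R$ is universally measurable and thin, and Proposition 2 applies to $h_R=\sup_\alpha h_{N_\alpha\times\{w_\alpha\}}$.

**Comments:** 1. Duality yields selections as well as measurable projections. Suppose that $R$ is universally measurable and that (D) holds for $h_R$ with $P_1=\lambda$. Then $S(h_R)=\lambda^*(D_R)$, so projections of countably many compact subsets of $R$ exhaust $D_R$ up to a null set. Hence $R$ has a Borel selector on almost all of $D_R$. It is this selection property that fails in Theorem 5(b).

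2. The questions of Ramachandran and Rüschendorf (2000) on measurable costs with two nonperfect marginals are not treated here.

3. Our results leave the following questions open.

> *Q*1. For $n\ge3$, does $(M_n)$ imply $(A_n)$ in ZFC?
>
> *Q*2. In ZF + DC, if every subset of $J^2$ has a Borel selector on almost all of its projection, does (D) hold for all bounded functions on $J^2$?
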